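# A Logarithmic Law for Partial Augmentation of Saddle Point Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A semidefinite leading block of nullity $k$ can be made definite by augmenting it with $s$ of the $m$ constraint rows. We ask how fast conjugate gradients (CG) can then solve with the Schur complement, in exact arithmetic, if the rows and their diagonal weights are chosen optimally. Fix the conditioning of the system away from the null space, fix a tolerance outside a discrete exceptional set, and keep $s/k$ bounded away from 1. Over systems of all sizes with given ratios $m/k$ and $s/k$, the worst-case number of steps is
$$(2+o(1))\,d\,\frac{\log(m/k)}{\log(s/k)}$$
as the quotient of logarithms grows. Here $d$ is the count for a nonsingular leading block with the same conditioning. With equal weights and fixed $s/k$, the worst case grows at least like a power of $m/k$. The same logarithmic order is optimal for MINRES with a block diagonal preconditioner that contains no Schur complement.

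## 1. Introduction

We study linear systems of the form
$$
\underbrace{\begin{bmatrix}A&B^T\\B&0\end{bmatrix}}_{=:\mathcal K}\begin{bmatrix}x\\y\end{bmatrix}=\begin{bmatrix}f\\g\end{bmatrix},\tag{1.1}
$$
where $\mathcal K$ is nonsingular, $B\in\mathbb R^{m\times n}$, and $A$ is symmetric positive semidefinite with nullity $0<k<m$.

Augmenting $A$ with all of $B$, as in [9], can cause heavy fill-in. Bradley [4] proposed using $A+B_2^TW^{-1}B_2$ instead, where $B_2$ consists of just $k$ rows of $B$. The resulting ideal preconditioners, and the later one of Bradley and Greif [5], give spectra that do not depend on the weight $W$. They do, however, require a solve with a Schur complement. Our question is how many rows, and which weights, make that solve easy. Three definitions make it precise.

**Definition 1.1 (Admissible weight).** A diagonal matrix $\Omega\succeq0$ of order $m$ is *admissible* if $\tilde A:=A+B^T\Omega B$ is positive definite. It *uses $s$ rows* if it has at most $s$ nonzero entries. We write $S:=B\tilde A^{-1}B^T$.

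The nonzero part of $\Omega$ is the matrix $W^{-1}$ of [4]. Solving (1.1) reduces to one solve with $S$ and two with $\tilde A$, and each CG step on $S$ costs one solve with $\tilde A$.

Fix $\varepsilon\in(0,1)$. For a matrix $M$ with real nonzero eigenvalues, let $\operatorname{it}(M)$ be the least degree of a polynomial $p$ with $p(0)=1$ and $|p|\le\varepsilon$ on the spectrum of $M$. In exact arithmetic and for the worst right-hand side, this is the number of steps that CG needs to reduce the energy norm of the error by the factor $\varepsilon$. The same holds for MINRES and its residual norm [8, §3.1].

**Definition 1.2 (Conditioning).** Define the symmetric matrix $H$ by
$$g^THg=\min\{x^TAx:Bx=g\}.$$
We call $\mathcal K$ *$\kappa$-conditioned* if the nonzero eigenvalues of $H$ lie in $[1/\kappa,1]$.

The upper limit 1 is a scaling of $A$. If $A$ were nonsingular, $H^{-1}$ would be its Schur complement. The worst-case CG count would then be
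$$
d(\kappa,\varepsilon):=\min\{j:e_j(\kappa)\le\varepsilon\},\qquad e_j(\kappa):=1\Big/T_j\Big(\frac{\kappa+1}{\kappa-1}\Big).
$$
Here $T_j$ is the Chebyshev polynomial, $e_0=1$, and $e_j(1)=0$ for $j\ge1$. We call $\varepsilon$ *generic* if it is not one of the numbers $e_j(\kappa)$.

**Definition 1.3 (Optimal count).** For $1<\sigma\le\mu$, let $N(\sigma,\mu)$ be the least $N$ with the following property. For every $k$, every $\kappa$-conditioned system with nullity $k$ and $m=\lceil\mu k\rceil$ has an admissible weight that uses $\lceil\sigma k\rceil$ rows and gives $\operatorname{it}(S)\le N$.

Our main result, Theorem 4.2, shows that for fixed $\kappa$, fixed generic $\varepsilon$, and $\sigma\ge\sigma_0>1$,
$$
N(\sigma,\mu)=(2+o(1))\,d(\kappa,\varepsilon)\,\frac{\log\mu}{\log\sigma}\qquad\text{as }\ \frac{\log\mu}{\log\sigma}\to\infty .
$$
For fixed $\kappa$ and $\varepsilon$, the upper bound gives $O(\log(m/k))$ steps with $2k$ rows and $O(1)$ steps with $\lceil\sqrt{km}\rceil$ rows, provided $m\ge4k$.

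In [5], rows are chosen by structural rank and given weight one, with no bound on $\operatorname{it}(S)$. The closest quantitative results concern sparsification and subset selection [2, 3, 11, 12], and they control extreme eigenvalues. Such control cannot give a logarithmic count: in the examples of Theorem 4.1, every weight leaves $S$ with condition number at least of order $\mu/(\sigma\log\mu)$.

We instead apply the method of [2, 3] with deliberately *small* weights, so that the spectrum of $S$ splits into two intervals. For the lower bound, estimates on the spread of the spectrum, such as those of [15], are insufficient, because weights might create tight clusters. We bound the total length that the spectrum must occupy.

Section 2 constructs the weights. Section 3 proves the length estimate, and Section 4 derives the lower bounds. Section 5 treats MINRES. Table 1 collects the results for CG.

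| Rows used | Weights | Worst-case CG steps | Described in |
|---|---|---|---|
| $\lceil\sigma k\rceil$, $\sigma\ge\sigma_0>1$ | best diagonal | $(2+o(1))\,d\log\mu/\log\sigma$ | Theorem 4.2 |
| $\lceil\sigma k\rceil$, $\sigma$ fixed | all equal | at least a power of $\mu$ | Proposition 4.3 |
| $k$ | best diagonal | $O(\sqrt{k\log m}+\log m)$ | Corollary 2.7 |
| $k(k+1)/2$ | best diagonal | at most $2d+1$ | Remark 2.8 |

*Table 1. Results for fixed $\kappa$ and generic $\varepsilon$, with $d=d(\kappa,\varepsilon)$.*

## 2. Weights that give logarithmic iteration counts

### 2.1. The augmented Schur complement

The kernel of $H$ is $B\ker(A)$, which has dimension $k$. Let the columns of $Q\in\mathbb R^{m\times k}$ be an orthonormal basis for it, and set $\Pi:=I-QQ^T$. A $\kappa$-conditioned system satisfies $\Pi/\kappa\preceq H\preceq\Pi$. We write $\lambda_j(M)$ for the $j$th smallest eigenvalue of $M$.

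We start from a known identity (see [7] and [5]).

**Proposition 2.1.** *A diagonal $\Omega\succeq0$ is admissible if and only if $H+\Omega\succ0$, and then $S=(H+\Omega)^{-1}$.*

*Proof.* The minimum of $x^T\tilde Ax$ subject to $Bx=g$ is $g^T(H+\Omega)g$, and $A$ is positive definite on $\ker(B)$. This gives the equivalence. When $\tilde A\succ0$, the same minimum equals $g^TS^{-1}g$. ∎

The small eigenvalues are governed by a problem of order $k$.

**Lemma 2.2.** *For $0\le x<1$, let $F(x):=Q^T\Omega(\Omega+(1-x)I)^{-1}Q$.*

*(i) The matrices $\Pi+\Omega$ and $F(x)$ have equally many eigenvalues less than $x$.*

*(ii) Suppose that $\Pi+\Omega\succ0$, and that the rows of $Q$ in the support of $\Omega$ form a matrix of squared norm at most $\chi<1$. For $j\le k$, the number $x_j:=\lambda_j(\Pi+\Omega)$ satisfies $x_j\le\chi$ and $x_j=\lambda_j(F(x_j))$.*

*Proof.* Let $D=\Omega+(1-x)I\succ0$. The matrix $\Pi+\Omega-xI=D-QQ^T$ has as many negative eigenvalues as
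$$I-Q^TD^{-1}Q=\frac{F(x)-xI}{1-x},$$
which proves (i). In (ii) we have $F(x)\preceq\chi I$, so (i) gives $x_k\le\chi$. Also, $x_j<x$ holds exactly when $\lambda_j(F(x))<x$. Continuity gives equality at $x=x_j$. ∎

**Lemma 2.3.** *Let $\mathcal K$ be $\kappa$-conditioned. Suppose that $\|\Omega\|\le\theta/\kappa$ and $0\prec\alpha I\preceq Q^T\Omega Q\preceq\beta I$. Then*
$$\Pi/\kappa+\Omega\succeq\frac{\alpha}{1+\theta}I.$$
*The $k$ largest eigenvalues of $S$ lie in $[1/\beta,(1+\theta)/\alpha]$, and the others lie in $[\kappa/(\kappa+\theta),\kappa]$.*

*Proof.* Apply Lemma 2.2(i) to the weight $\kappa\Omega$ at $x=\kappa\alpha/(1+\theta)<1$. Since $F(x)\succeq\kappa Q^T\Omega Q/(1+\theta)\succeq xI$, the first claim follows. Next, $\lambda_k(H+\Omega)\le\beta$, because $HQ=0$. The other eigenvalues of $H+\Omega$ lie in $[1/\kappa,1+\theta/\kappa]$ by Weyl's inequalities. Now use $H\succeq\Pi/\kappa$ and Proposition 2.1. ∎

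### 2.2. Choosing the rows and weights

We need $Q^T\Omega Q$ to be well conditioned while no single weight is large. We use the barrier lemmas of Batson, Spielman, and Srivastava [2, Lemmas 3.3 and 3.4, and the proof of Lemma 3.5].

**Lemma 2.4.** *Let $\sum_iv_iv_i^T=I$, let $M$ be symmetric, and write $M'=M+\tau v_iv_i^T$ with $\tau>0$.*

*(i) Suppose that $M\prec uI$, $\operatorname{tr}(uI-M)^{-1}\le\phi$, and $\delta>0$. There are $U_i\ge0$ with $\sum_iU_i\le1/\delta+\phi$ such that, if $1/\tau\ge U_i$, the same hypotheses hold for $M'$ and $u+\delta$.*

*(ii) Suppose that $M\succ lI$ and $\operatorname{tr}(M-lI)^{-1}\le\rho<1$. There are $L_i$ with $\sum_iL_i\ge1-\rho$ such that, if $1/\tau\le L_i$, the same hypotheses hold for $M'$ and $l+1$.*

To the two barriers of [2] we add a third on the weights themselves, an idea taken from [3].

**Lemma 2.5.** *Let $s>k$, $\rho=\sqrt{k/s}$, and $0<\theta<1$. There is a diagonal $\Omega_0\succeq0$ with at most $s$ nonzero entries such that*
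$$
(1-\rho)^2I\preceq Q^T\Omega_0Q\preceq\frac{(1+\rho)^2}{1-\theta}I,\qquad\|\Omega_0\|\le\frac{2(m+s)}{s\theta}.
$$

*Proof.* Put $c=(1-\theta)(1-\rho)$ and $c'=\theta(1-\rho)$. Starting from $\Omega_0=0$, we maintain three barriers:

- a lower barrier for $Q^T\Omega_0Q$, with trace bound $\rho$, starting at $-k/\rho$;
- an upper barrier for $Q^T\Omega_0Q$, with $\phi=c\rho/(1+\rho)$ and $\delta=(1+\rho)/c$, starting at $k/\phi$;
- an upper barrier for $\Omega_0$, with $\phi'=c'/2$ and $\delta'=2/c'$, starting at $m/\phi'$.

The vectors $v_i$ are the rows of $Q$ for the first two barriers, and the coordinate vectors for the third. At each step,
$$\sum_i(U_i+U_i')\le c+c'=1-\rho\le\sum_iL_i.$$
Hence some $i$ has $L_i>0$ and $L_i\ge U_i+U_i'$. We add $1/L_i$ to the $i$th weight and advance all three barriers.

After $s$ steps they stand at $s(1-\rho)$, $s(1+\rho)^2/c$, and $2(m+s)/c'$. Multiplying $\Omega_0$ by $(1-\rho)/s$ gives the result. ∎

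### 2.3. Convergence analysis

We treat the two intervals with a product of Chebyshev polynomials, following Axelsson [1].

**Theorem 2.6.** *Let $\mathcal K$ be $\kappa$-conditioned, $s>k$, and $0<\gamma<1$. Set*
$$\rho=\sqrt{k/s},\qquad d=d(\kappa+\gamma,\varepsilon),\qquad\Gamma=\frac{48(m+s)}{\gamma^2(1-\rho)^2k}.$$
*There is an admissible weight that uses $s$ rows and gives*
$$
\operatorname{it}(S)\le d+\left\lceil\frac{2\big(d\log\Gamma+\log(2/\varepsilon)\big)}{(1-\gamma)\log(s/k)}\right\rceil.\tag{2.1}
$$

*Proof.* Take $\Omega_0$ from Lemma 2.5 with $\theta=\gamma\rho/2$, and let
$$
\Omega=\eta\,\Omega_0,\qquad\eta=\frac{\gamma^2k}{8\kappa(m+s)}.\tag{2.2}
$$
Then $\|\Omega\|\le\theta/\kappa$. By Lemma 2.3, the spectrum of $S$ lies in $[\kappa/(\kappa+\theta),\kappa]\cup[a,b]$, where
$$
a=\frac{1-\theta}{\eta(1+\rho)^2},\qquad b=\frac{1+\theta}{\eta(1-\rho)^2},\qquad 8\kappa\le b\le\frac{\kappa\Gamma}{4}.
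$$
Let $p_1$ and $p_2$ be the Chebyshev polynomials of these two intervals, of degrees $d$ and $t$, normalized to equal 1 at 0.

On the first interval, $|p_1|\le\varepsilon$ and $|p_2|\le1$. The zeros of $p_1$ are at least as large as those of the Chebyshev polynomial of $[0,\kappa]$, so their product is at least $(\kappa/4)^d$. Hence $|p_1|\le(4b/\kappa)^d\le\Gamma^d$ on $[0,b]$.

On $[a,b]$ we have $|p_2|\le2\hat\rho^{\,t}$, where
$$
\hat\rho=\tanh\big(\tfrac14\log(b/a)\big)=\tanh\big(\operatorname{artanh}\rho+\tfrac12\operatorname{artanh}\theta\big)\le\tanh(\operatorname{artanh}\rho+\theta).
$$
Since $-\log\tanh$ is convex and $1-\rho^2\le2\log(1/\rho)$,
$$
\log\frac1{\hat\rho}\ge\log\frac1\rho-\theta\,\frac{1-\rho^2}{\rho}\ge\frac{1-\gamma}{2}\log\frac sk .
$$
Taking $t$ to be the ceiling in (2.1) gives $|p_1p_2|\le\varepsilon$ on both intervals. ∎

The construction also applies to the minimal augmentation of [4].

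**Corollary 2.7.** *For fixed $\kappa$ and $\varepsilon$, every $\kappa$-conditioned system has an admissible weight that uses $k$ rows and gives $\operatorname{it}(S)=O(\sqrt{k\log m}+\log m)$.*

*Proof.* Apply Theorem 2.6 with $\gamma=1/2$ and $s=k+j$, where $1\le j\le k$. Then $\Gamma=O(m^2)$, and the bound (2.1) is $O((k/j)\log m)$.

Keep the weights of $k$ selected rows on which $Q$ is invertible, and set the others to zero. This lowers $H+\Omega$ by a semidefinite matrix of rank at most $j$, and its $m-k$ largest eigenvalues remain at least $1/\kappa$. By interlacing, the spectrum of $S$ stays in the same two intervals, apart from at most $j$ eigenvalues $\lambda_i>b$.

Multiply $p_1p_2$ by the factors $1-\lambda/\lambda_i$, which are bounded by 1 on $[0,b]$. Then choose $j=\min\{k,\lceil\sqrt{k\log m}\rceil\}$. ∎

*Remark 2.8.* With $k(k+1)/2$ rows, Carathéodory's theorem gives $Q^T\Omega_0Q=I$ exactly. For $\Omega=\eta\Omega_0$, Lemma 2.3 puts the large eigenvalues in $[1/\eta,1/\eta+O(1)]$ as $\eta\to0$. There, $p_1(\lambda)(1-\eta\lambda)^{d+1}=O(\eta)$. So for generic $\varepsilon$ and small $\eta$ we have $\operatorname{it}(S)\le2d(\kappa,\varepsilon)+1$, for any $m$. In particular, examples that attain the logarithmic bound must have $k(k+1)/2>s$.

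## 3. The logarithmic length of a weighted spectrum

For a finite set $\Sigma\subset(0,\infty)$ and $w>0$, let $|\Sigma|_w$ be the measure of
$$U=\bigcup_{\lambda\in\Sigma}[\log\lambda-w,\ \log\lambda+w].$$
This quantity is unchanged if $\Sigma$ is scaled or inverted. With $\sigma=s/k$ and $\theta\to0$, the interval in Lemma 2.5 has logarithmic length
$$
\ell(\sigma):=2\log\frac{\sqrt\sigma+1}{\sqrt\sigma-1}=4\operatorname{artanh}\big(\sigma^{-1/2}\big).
$$
We show that, for Gaussian rows, no choice of weights compresses the spectrum to a smaller total length. First we explain why total length is the relevant quantity.

### 3.1. Polynomials bounded on a long set

**Lemma 3.1.** *Suppose that $|\Sigma|_w\ge\ell>\ell'>0$, $t\ge1$, and*
$$2wt^2\le(\ell/\ell'-1)(1-e^{-\ell'}).\tag{3.1}$$
*Then every polynomial $p$ of degree at most $t$ satisfies*
$$
|p(z)|\le\Big(1+\frac{|z|}{\min\Sigma}\Big)^t\coth^t(\ell'/4)\,\max_\Sigma|p|,\qquad z\in\mathbb C.
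$$

*Proof.* Let $1=\xi_0<\dots<\xi_t=e^{\ell'}$ be the Chebyshev extreme points of $[1,e^{\ell'}]$. Their gaps are at least $(e^{\ell'}-1)\sin^2(\pi/2t)$, so
$$\log(\xi_{i+1}/\xi_i)\ge(1-e^{-\ell'})/t^2.$$
Choose $y_i\in U$ such that $U\cap(-\infty,y_i]$ has measure $(\ell/\ell')\log\xi_i$. Then choose $\lambda_i\in\Sigma$ with $|\log\lambda_i-y_i|\le w$. By (3.1),
$$
\log\frac{\lambda_{i+1}}{\lambda_i}\ge\frac{\ell}{\ell'}\log\frac{\xi_{i+1}}{\xi_i}-2w\ge\log\frac{\xi_{i+1}}{\xi_i}.
$$
It follows that $|1-\lambda_i/\lambda_j|\ge|1-\xi_i/\xi_j|$ for all $i\ne j$. The Lagrange polynomials $L_i$ of the nodes $\lambda_i$ therefore satisfy
$$
\sum_i|L_i(0)|\le\sum_i\prod_{j\ne i}|1-\xi_i/\xi_j|^{-1}=T_t\Big(\frac{e^{\ell'}+1}{e^{\ell'}-1}\Big)\le\coth^t(\ell'/4).
$$
Finally, $|L_i(z)|\le(1+|z|/\min\Sigma)^t|L_i(0)|$ and $p=\sum_ip(\lambda_i)L_i$. ∎

### 3.2. Gaussian rows

Fix $\sigma>1$ and an integer $r>\sigma$. Let $s=\lceil\sigma k\rceil$, let $G\in\mathbb R^{rk\times k}$ have independent standard normal entries, and set $Y=G/\sqrt k$. "With high probability" means with probability tending to 1 as $k\to\infty$.

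We recall three results. In the first two, $G'$ is a $p\times q$ standard Gaussian matrix with $2\le p\le q$, and $y>0$.

**(G1)** With probability at least $1-2e^{-y^2/2}$, all singular values of $G'$ are within $\sqrt p+y$ of $\sqrt q$ [6, Theorem II.13].

**(G2)** The probability that $\sigma_{\min}(G')\le y$ is at most $\big(ey\sqrt q/(q-p+1)\big)^{q-p+1}$. This bound is due to Chen and Dongarra; see [10, Proposition A.3].

**(G3)** Let $\Omega$ be deterministic, diagonal, and supported on $s$ positions, and suppose that the empirical distribution of those $s$ entries converges to $\nu$. For $\operatorname{Im}z>0$, the quantity $k^{-1}\operatorname{tr}(Y^T\Omega Y-zI)^{-1}$ converges in probability to a number $g$ with $\operatorname{Im}g>0$ and
$$z=-\frac1g+\sigma\int\frac{\omega}{1+\omega g}\,d\nu(\omega).\tag{3.2}$$
This is the Marchenko–Pastur theorem in the form given in [14].

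Large deviation bounds for Gaussian matrices have been used to limit what subset selection can achieve; see [12, §1]. Here we must also cover weights of arbitrary size that depend on $G$.

**Lemma 3.2.** *Fix $0<\delta<\pi$ and $c>\sqrt\sigma$. With high probability, the following holds for every diagonal $\Omega\succeq0$ with at most $s$ nonzero entries. With $M=Y^T\Omega Y$, the function*
$$u(z):=\frac1k\operatorname{tr}\big(M(zI-M)^{-1}\big)$$
*satisfies $|u(z)|\le c$ on the ray $\arg z=\delta$.*

*Proof.* Since $\Omega$ can be rescaled, it suffices to take $z=e^{i\delta}$. We have $u=-1+(z/k)\operatorname{tr}(zI-M)^{-1}$, and the resolvent has norm at most $1/\sin\delta$. Hence a symmetric perturbation $E$ of $M$ changes $u$ by at most
$$\min\Big\{\frac{\|E\|}{\sin^2\delta},\ \frac{2\operatorname{rank}(E)}{k\sin\delta}\Big\}.\tag{3.3}$$
Fix a small $\tau>0$. By (G1), $\|Y\|\le\sqrt r+2$ with high probability.

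*Step 1: weights bounded by a constant $R$.* Taking imaginary parts in (3.2) gives
$$\sigma\int\Big|\frac{\omega g}{1+\omega g}\Big|^2d\nu<1.$$
The limit of $u$ in (G3) is $-1-zg=-\sigma\int\omega g/(1+\omega g)\,d\nu$. By the Cauchy–Schwarz inequality, its modulus is at most $\sqrt\sigma$. Now $u$ is bounded, and every sequence of distributions on $[0,R]$ has a convergent subsequence. So for large $k$ we have $|\mathbb Eu|\le\sqrt\sigma+\tau$, uniformly over deterministic weights of this kind.

The number $u$ is the average of the Lipschitz function $x^2/(z-x^2)$ over the $k$ singular values of $\Omega^{1/2}G/\sqrt k$. By Mirsky's inequality, it is $O(1/k)$-Lipschitz in $G$ for the Frobenius norm. Gaussian concentration gives
$$\Pr(|u-\mathbb Eu|>\tau)\le4e^{-c_1k^2},$$
where $c_1>0$ does not depend on $k$ or $\Omega$.

By (3.3), rounding the weights down to a sufficiently fine fixed grid changes $u$ by at most $\tau$. There are only $e^{O(k)}$ rounded weights. So with high probability, $|u|\le\sqrt\sigma+3\tau$ for all weights bounded by $R$ with at most $s$ nonzero entries.

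*Step 2: small singular values.* The matrix $Y$ has at most $2^{(r+1)k}$ submatrices. Consider those whose two dimensions are at least 2 and differ by at least $\tau k/2$. For small $c_0>0$, (G2) shows that each has a singular value below $c_0$ with probability at most $(2ec_0\sqrt r/\tau)^{\tau k/2}$. We fix $c_0$ so small that, with high probability, none does.

Then every row submatrix $Y_J$ has at most $\tau k$ singular values in $(0,c_0)$. This is trivial if its smaller dimension is at most $\tau k$. Otherwise, reduce that dimension by $\lceil\tau k/2\rceil$ and use interlacing.

*Step 3: arbitrary weights.* Let $M_0$ be symmetric. Let $M_1\succeq0$ have range $\mathcal V$ and nonzero eigenvalues at least $\Lambda$, and let $M_{00}$ be the compression of $M_0$ to $\mathcal V^\perp$. For large $\Lambda$, block inversion on $\mathcal V\oplus\mathcal V^\perp$ gives
$$
\big\|(zI-M_0-M_1)^{-1}-0\oplus(zI-M_{00})^{-1}\big\|\le\frac{(1+\|M_0\|/\sin\delta)^2}{\Lambda-1-\|M_0\|-\|M_0\|^2/\sin\delta}.\tag{3.4}
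$$
Let $q=\lceil2\sigma/\tau\rceil$. Choose constants $1=R_0<\dots<R_q$ so that the right side of (3.4) lies in $(0,\tau/2]$ whenever $\|M_0\|\le(\sqrt r+2)^2R_j$ and $\Lambda\ge c_0^2R_{j+1}$.

Given $\Omega$, some interval $(R_j,R_{j+1}]$ contains at most $\tau k$ weights. Let $J$ index the weights above $R_{j+1}$. We modify $M$ in four stages.

1. Set the weights in $(R_j,R_{j+1}]$ to zero. This perturbation has rank at most $\tau k$.
2. Set the singular values of $Y_J$ in $(0,c_0)$ to zero. This perturbs $M$ by rank at most $2\tau k$.
3. Replace the weights on $J$ by $R_{j+1}$. The contribution of these rows keeps its range, and its nonzero eigenvalues are at least $c_0^2R_{j+1}$ both before and after. By (3.4), $u$ changes by at most $\tau$.
4. Restore $Y_J$. This again perturbs $M$ by rank at most $2\tau k$.

The final weight is covered by Step 1 with $R=R_q$. By (3.3), the original weight has $|u|\le\sqrt\sigma+4\tau+10\tau/\sin\delta$, which is less than $c$ for small $\tau$. ∎

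We now convert this bound into a length. The argument adapts Pommerenke's theorem that a compact subset of the line has analytic capacity equal to a quarter of its length [13].

**Theorem 3.3.** *Fix $w>0$ and $\ell<\ell(\sigma)$. With high probability, every diagonal $\Omega\succeq0$ with at most $s$ nonzero entries and $G^T\Omega G\succ0$ satisfies*
$$|\operatorname{spec}(G^T\Omega G)|_w\ge\ell.$$

*Proof.* Choose $\sqrt\sigma<c<c'$ with $\ell(c'^2)>\ell$. Apply Lemma 3.2 with a small $\delta$, to be fixed below.

Let $\lambda_j$ be the eigenvalues of $M$, so that $u(z)=k^{-1}\sum_j\lambda_j/(z-\lambda_j)$. Then $u(0)=-1$ and $u(\infty)=0$. By conjugation and the maximum principle, $|u|\le c$ throughout $\delta\le\arg z\le2\pi-\delta$. The function
$$\varphi:=\log\frac{c'-u}{c'+u}$$
is therefore analytic there, including at $0$ and $\infty$. It is real on the negative axis, and
$$|\operatorname{Im}\varphi|<\pi/2,\qquad\varphi(0)=\ell(c'^2)/2,\qquad\varphi(\infty)=0.$$
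Integrating $\varphi(z)/z$ around the sector $\delta\le\arg z\le\pi$ gives
$$
\int_{-\infty}^\infty\operatorname{Im}\varphi(e^{y+i\delta})\,dy=(\pi-\delta)\,\frac{\ell(c'^2)}2.\tag{3.5}
$$

Let $U$ be the $w$-neighborhood of $\{\log\lambda_j\}$. Its contribution to (3.5) is at most $\pi|U|/2$. Elsewhere we use $|\operatorname{Im}\varphi|\le C|\operatorname{Im}u|$, where $C=2c'/(c'^2-c^2)$, together with
$$
|\operatorname{Im}u(e^{y+i\delta})|=\frac1k\sum_j\frac{\sin\delta}{2\big(\cosh(y-\log\lambda_j)-\cos\delta\big)}\le\frac1k\sum_j\frac{\delta}{(y-\log\lambda_j)^2}.
$$
The complement of $U$ thus contributes at most $2C\delta/w$. Hence
$$|U|\ge\Big(1-\frac\delta\pi\Big)\ell(c'^2)-\frac{4C\delta}{\pi w},$$
and we fix $\delta$ so that the right side exceeds $\ell$. ∎

## 4. Lower bounds

Any positive semidefinite $H$ arises from the system with $A=H$ and $B=I$. We therefore describe each example by its matrix $H$.

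### 4.1. Arbitrary diagonal weights

**Theorem 4.1.** *Fix $\kappa\ge1$, $\varepsilon\in(0,1)$, $\sigma_0>1$, and $0<\gamma\le1/4$, and let $d=d(\kappa,\varepsilon)$. There is $\mu_0$ such that the following holds for $\mu\ge\mu_0$ and $\sigma_0\le\sigma\le\sqrt\mu$. For all sufficiently large $k$, there is a $\kappa$-conditioned system with nullity $k$ and $m=\lceil\mu k\rceil$ for which every admissible weight using $s=\lceil\sigma k\rceil$ rows gives*
$$\operatorname{it}(S)\ge(1-3\gamma)\,\frac{2d\log(\mu/\sigma)}{\log\sigma}.$$

*Proof.* Implied constants depend only on $\kappa$, $\varepsilon$, $\sigma_0$, and $\gamma$.

*The example.* Take $G$ as in Section 3.2 with $r=\lfloor\mu/2\rfloor$. Set
$$Q=G(G^TG)^{-1/2},\qquad\Pi=I_{rk}-QQ^T,\qquad H=\Pi\oplus H_0.$$
Let $\Xi$ consist of the $d$ extreme points of the Chebyshev polynomial of degree $d-1$ on $[1,\kappa]$, with $\Xi=\{1\}$ if $d=1$. The matrix $H_0$ is diagonal, its entries are reciprocals of points of $\Xi$, and each point occurs at least $s+1$ times. There is room for this when $\mu$ is large. At least one copy of each point receives no weight, so $\Xi\subset\operatorname{spec}(S)$.

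By (G1), with high probability the singular values of $G$ are within $2\sqrt k$ of $\sqrt{rk}$. There are at most $(er)^s$ sets $J$ of $s$ rows. Applying (G1) with $y^2=3s\log(er)$ shows that, with high probability, $\|G_J\|^2\le14s\log(er)$ for all of them. Therefore, for an absolute constant $C$,
$$\|Q_J\|^2\le\chi:=C\,\frac{\sigma\log\mu}{\mu}\qquad\text{for all }J.$$
We fix a matrix $G$ with these properties that also satisfies Theorem 3.3 with $w=\mu^{-1/2}$ and $\ell=\ell(\sigma^{1+\gamma})$.

*The large eigenvalues of $S$.* Let $\Omega$ now denote the part of an admissible weight on the first block. Put $\Omega'=\Omega(I+\Omega)^{-1}$, which has the same support. By Lemma 2.2(ii), the numbers $x_j=\lambda_j(\Pi+\Omega)$ with $j\le k$ are at most $\chi$. Moreover, $F(0)\preceq F(x_j)\preceq F(0)/(1-\chi)$, and so
$$\lambda_j(Q^T\Omega'Q)\le x_j\le\frac{\lambda_j(Q^T\Omega'Q)}{1-\chi}.$$
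The bounds on the singular values of $G$ now give
$$\log x_j=\log\lambda_j(G^T\Omega'G)-\log(rk)+O(\mu^{-1/2}\log\mu).$$
Hence the set $\Sigma=\{1/x_j\}_{j\le k}\subset\operatorname{spec}(S)$ satisfies
$$
\min\Sigma\ge1/\chi,\qquad|\Sigma|_{w'}\ge\ell\quad\text{for some }w'=O(\mu^{-1/2}\log\mu).\tag{4.1}
$$

*The polynomial.* Suppose that $t=\operatorname{it}(S)\ge1$ is smaller than the claimed bound, so that $t=O(\log\mu)$. Let $p$ be a corresponding polynomial, and put $\ell'=\ell(\sigma^{1+2\gamma})$.

Convexity of $\operatorname{artanh}$ gives $\ell/\ell'\ge\sigma_0^{\gamma/2}>1$. Also $\ell'\ge\mu^{-3/8}$. Thus (3.1) holds with $w'$ when $\mu$ is large. By Lemma 3.1,
$$|p(z)|\le e\,\sigma^{(1+2\gamma)t/2}\qquad\text{for }|z|\le\frac1{\chi t}.$$

Let $\hat p$ be the Taylor polynomial of $p$ at 0 of degree $d-1$. For large $\mu$ we have $\kappa\chi t\le1/2$. Since $(1+2\gamma)(1-3\gamma)\le1-\gamma$, Cauchy's estimates give
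$$
\max_{[0,\kappa]}|p-\hat p|\le2e\,\sigma^{(1+2\gamma)t/2}(\kappa\chi t)^d=O\big((\mu/\sigma)^{-\gamma d}\log^{2d}\mu\big).\tag{4.2}
$$
This tends to zero uniformly for $\sigma\le\sqrt\mu$. But $\hat p(0)=1$ forces $\max_\Xi|\hat p|\ge e_{d-1}(\kappa)>\varepsilon$, whereas $\max_\Xi|p|\le\varepsilon$. For large $\mu$ this is a contradiction. ∎

The two bounds together answer our question.

**Theorem 4.2.** *Fix $\kappa\ge1$, a generic $\varepsilon\in(0,1)$, and $\sigma_0>1$, and let $d=d(\kappa,\varepsilon)$. For each $\gamma\in(0,1)$ there are $C$ and $\mu_0$ such that, for all $\mu\ge\mu_0$ and $\sigma_0\le\sigma\le\mu$,*
$$
(1-\gamma)\,\frac{2d\log\mu}{\log\sigma}-C\ \le\ N(\sigma,\mu)\ \le\ (1+\gamma)\,\frac{2d\log\mu}{\log\sigma}+C.
$$

*Proof.* Because $\varepsilon$ is generic, $d(\kappa+\gamma',\varepsilon)=d$ for small $\gamma'>0$. Choose such a $\gamma'$ with $1/(1-\gamma')\le1+\gamma$, and apply Theorem 2.6. Since $\log\Gamma\le\log\mu+O(1)$ and $s/k\ge\sigma$, the upper bound follows.

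For $\sigma\le\sqrt\mu$, the lower bound follows from Theorem 4.1 with $\gamma/4$ in place of $\gamma$. For $\sigma>\sqrt\mu$, it is trivial once $C\ge4d$. ∎

### 4.2. Equal weights

The logarithmic law fails if the selected rows all have the same weight, as in [5], even when that weight is optimized.

**Proposition 4.3.** *Fix $\sigma>1$. For all large $\mu$ there is a $1$-conditioned system, with some nullity $k$ and $m=\lceil\mu k\rceil$, that has the following property. Every admissible weight that uses $\lceil\sigma k\rceil$ rows and has equal nonzero entries gives*
$$\operatorname{it}(S)\ge\tfrac12(1-\varepsilon)\,\mu^{1/(120\sigma)}.$$

*Proof.* Let $w=\mu^{-1/2}$ and $k=\lfloor\log\mu/(7w)\rfloor$. Define $h_1=\lceil\sqrt\mu\rceil$ and $h_{i+1}=\lceil e^{2w}h_i\rceil$. Consecutive logarithms differ by between $2w$ and $3w$, so $h_k\le\mu$. Let $H$ be the direct sum of the $k$ blocks $I_{h_i}-\mathbf 1\mathbf 1^T/h_i$ and an identity block that fills the remaining rows.

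Each of the $k$ blocks must receive a row, and at least half of them receive at most $4\sigma$ rows. So at least $k/(8\sigma)$ blocks receive the same number $q\le4\sigma$. Let $\omega$ be the common weight. By Lemma 2.2(ii), the smallest eigenvalue of $H+\Omega$ on such a block satisfies
$$x_i(1+\omega-x_i)=q\omega/h_i,\qquad x_i\le q/h_i<1/2.$$
It follows that $x_i/x_j\ge h_j/h_i$ for $i<j$ among these blocks. For large $\mu$, therefore,
$$|\operatorname{spec}(S)|_w\ge\frac{2wk}{8\sigma}\ge\ell:=\frac{\log\mu}{30\sigma}.$$

Let $t=\operatorname{it}(S)$. If $t>\mu^{1/5}$, we are done. Otherwise (3.1) holds with $\ell'=\ell/2$, and Lemma 3.1 at $z=0$ gives
$$\varepsilon\ge\tanh^t(\ell/8)\ge1-2t\mu^{-1/(120\sigma)}.\qquad∎$$

## 5. A preconditioner with no Schur complement

We can also apply MINRES directly to (1.1), with the positive definite preconditioner
$$\mathcal P_\Omega:=\begin{bmatrix}A+B^T\Omega B&0\\0&I\end{bmatrix}.$$
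For $\Omega=I$, this is the preconditioner $\mathcal P_{2,D}$ of [4, 9] with unit weight.

**Theorem 5.1.** *Fix $\kappa\ge1$, $\varepsilon\in(0,1)$, and $\sigma_0>1$. Define $N'(\sigma,\mu)$ as in Definition 1.3, with $\operatorname{it}(\mathcal P_\Omega^{-1}\mathcal K)$ in place of $\operatorname{it}(S)$. For large $\mu$, uniformly in $\sigma_0\le\sigma\le\mu$,*
$$N'(\sigma,\mu)=\Theta\Big(\frac{\log\mu}{\log\sigma}\Big).$$

*Proof.* The eigenvalue equations are
$$Ax+B^Ty=\lambda\tilde Ax,\qquad Bx=\lambda y.$$
If $\lambda\ne1$, then $Ax\in\operatorname{range}(B^T)$. So $x$ attains the minimum in Definition 1.2 for $g=Bx$, and $Ax=B^THg$. Here $g\neq0$, since otherwise $x=0$ and $y=0$. With $\zeta=1/\lambda$ we obtain
$$\big((1-\zeta)H+\Omega\big)g=\zeta^2g.\tag{5.1}$$
Conversely, every solution with $\zeta\ne0$ and $g\ne0$ gives an eigenvalue $1/\zeta$.

*Upper bound.* Use half of the weight (2.2), with $\gamma=1/2$. By (5.1), $\zeta^2\le|\zeta|+5/4$, so $|\zeta|<2$.

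Suppose that $\zeta^2\le1/(4\kappa)$. Then $(1-\zeta)H\succeq\Pi/(2\kappa)$, so $\zeta^2$ is among the $k$ smallest eigenvalues of the matrix in (5.1). By Lemma 2.3 and $HQ=0$, these lie in $[1/(2b),1/(2a)]$. Every eigenvalue of $\mathcal P_\Omega^{-1}\mathcal K$ thus satisfies
$$\lambda^2\in[1/4,\,4\kappa]\cup[2a,\,2b].$$
Use the product polynomial of Theorem 2.6 for these intervals, in the variable $\lambda^2$. The count is at most twice the bound (2.1), with $d=d(16\kappa,\varepsilon)$.

*Lower bound.* We may assume $\sigma\le\mu^{1/4}$, since otherwise $\log\mu/\log\sigma<4$. Take the example of Theorem 4.1 with $\gamma=1/4$. An unweighted entry 1 of $H_0$ gives the eigenvalue $(1+\sqrt5)/2$.

On the first block, for $0\le\zeta<1$ and $j\le k$,
$$(1-\zeta)x_j\le\lambda_j\big((1-\zeta)\Pi+\Omega\big)\le x_j.$$
By the intermediate value theorem, (5.1) has a solution $\zeta_j>0$ with $(1-\sqrt\chi)x_j\le\zeta_j^2\le x_j$. By (4.1), the eigenvalues $\Sigma'=\{1/\zeta_j\}$ satisfy
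$$\min\Sigma'\ge\chi^{-1/2},\qquad|\Sigma'|_w\ge\ell/2,$$
where $w=O(\mu^{-3/8}\log\mu)$ and $\ell=\ell(\sigma^{5/4})\ge4\sigma^{-5/8}$.

Let $t=\operatorname{it}(\mathcal P_\Omega^{-1}\mathcal K)$. We may assume $t\le\log\mu$. Then Lemma 3.1 applies with the lengths $\ell/2$ and $\ell/4$, and $\coth(\ell/16)\le1+16/\ell\le5\sigma$. As in (4.2), Cauchy's estimates on $|z|\le1/(\sqrt\chi\,t)$ give
$$1-\varepsilon\le\Big|p\Big(\frac{1+\sqrt5}2\Big)-p(0)\Big|\le4e\,(5\sigma)^t\sqrt\chi\,t.$$
Since $\sqrt\chi\,t=O(\mu^{-1/3})$, we get $t\log(5\sigma)\ge\frac13\log\mu-O(1)$, which proves the lower bound. ∎

## 6. Discussion and conclusions

The weight has no effect on the spectra of the ideal preconditioners in [4], but it strongly affects the cost of solving with the Schur complement. For a fixed ratio $s/k>1$, well-chosen diagonal weights reduce the worst-case CG count from a power of $m/k$ to a logarithm. For generic tolerances, Theorem 4.2 gives the leading constant.

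The weights (2.2) are produced by a deterministic procedure of $s$ steps. They depend only on $B\ker(A)$ and the parameters, so they can be reused when $A$ changes but keeps its null space and the bounds of Definition 1.2. The procedure does require a basis for $B\ker(A)$ and dense computations of order $k$, so it is a benchmark for cheaper selection rules.

The lower bounds have limits. They concern diagonal weights, used with CG on $S$ itself or with MINRES and $\mathcal P_\Omega$. They do not cover dense weights or further preconditioning of $S$. The examples in Theorem 4.1 have $k$ large in terms of $\mu$, and Remark 2.8 shows that some restriction on $k$ is necessary. We have not determined the optimal count when $s$ is close to $k$ or to $k^2$, nor whether Corollary 2.7 is sharp.
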